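\documentclass{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The sample complexity of dual prices]{The sample complexity of dual prices\\ in resource allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard way to sell $m$ scarce resources is to solve the allocation linear program on a sample of buyers and post its dual prices. We study the following question:
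\begin{quote}
{\em how large must the sample be for these prices to balance supply and demand, up to a factor $1\pm\eps$, on new buyers?}
\end{quote}
Existing analyses use uniform convergence, and need a sample that accounts for at least order $\frac{m}{\eps^2}$ units of every resource. We prove that $\tilde O(\frac m\eps+\frac{\sqrt m}{\eps^2})$ units suffice if random noise is added to the supplies before the program is solved. For bundles of bounded size, as in matching markets and AdWords, the bound becomes $\tilde O(\frac m\eps+\frac1{\eps^2})$. Neither bound depends on the number of buyers or on the number of options a buyer has.

Both bounds are optimal, up to a logarithmic factor, among all rules that solve the sample program with supplies chosen independently of the sample. Every deterministic rule of this kind needs $\Omega(\frac m{\eps^2})$ units. Like Carmon, Livni and Yehudayoff, we split a convex loss into an affine part and a non-negative Bregman divergence.
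\end{abstract}

\maketitle

\section{Introduction}

In a resource allocation problem, a seller holds limited supplies of $m$ resources, and each buyer has values for some bundles of them. Examples include advertising, network revenue management and combinatorial markets. Duality shows that a large market can be run with a single price vector. Under a genericity assumption, if the prices solve the dual of the allocation linear program, then buyers who pick their favorite bundles produce a nearly feasible and nearly optimal allocation.

The seller rarely knows the population, so the prices have to be learned. Given sampled buyers $z_1,\ldots,z_n$ and a supply vector $y$, the natural choice is a minimizer $\hat p$ of the empirical dual
\[
\ip{y}{p}+\sum_{i=1}^n u_{z_i}(p),
\]
where $u_z(p)$ is the utility of buyer $z$ at prices $p\geq0$. This is empirical risk minimization (ERM) for a convex loss, but the goal is unusual. Excess supply is the \emph{gradient} of the dual, and we need every coordinate of the population gradient to be nearly correct at $\hat p$. A small excess risk does not imply this, because a tiny change in prices can move many buyers.

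Devanur and Hayes~\cite{DH} analyzed this method for AdWords. Feldman et al.~\cite{FHKMS} and Agrawal, Wang and Ye~\cite{AWY} extended it to packing programs with random arrival order. It is convenient to measure a sample by the smallest supply $s$ in the sample program, where one buyer uses at most one unit of each resource. These analyses take a union bound over all behaviors of a price vector, and need $s$ to be at least of order $\frac{m\log n}{\eps^2}$. For buyers who want a single bundle, Molinaro and Ravi~\cite{MR} removed the dependence on $n$ at the cost of a quadratic dependence on $m$. Hsu et al.~\cite{HMRRV} studied whether equilibrium prices generalize to fresh buyers, and proved a uniform convergence bound for demand that is linear in $m$. For independent, non-identical buyers, Teng and Wang~\cite[Theorem 2.1]{TW} recently showed that $\tilde O(\frac m{\eps^2})$ samples of every buyer yield near-optimal static prices.

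The lower bound of~\cite{AWY} on the supply is only $\Omega(\frac{\log m}{\eps^2})$. This gap was closed by algorithms that revise their plan after every arrival~\cite{KRTV,AD}; see also~\cite{GSW,FSW} for online algorithms that use few samples. For a price vector that is learned once and then posted, the basic question remained:
\begin{center}
{\em does learning dual prices require the uniform convergence rate $m/\eps^2$?}
\end{center}

\subsection{Our contribution}
We show that it does not. If the supplies in the sample program are perturbed by Gaussian noise, then
\[
s=O\Big(\frac m\eps+\frac{\sqrt{m\log m}}{\eps^2}\Big)
\]
suffices for arbitrary finite menus. If every bundle has total size at most $k$, then Laplace noise gives
\[
s=O\Big(\frac m\eps+\frac{k\log m}{\eps^2}\Big).
\]
In both cases the algorithm solves one linear program. In the setting of Teng and Wang, the number of samples of every buyer drops from $\tilde O(\frac m{\eps^2})$ to $\tilde O(\eps m+\sqrt m)$.

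We also prove matching lower bounds. However the supplies in the sample program are distributed, as long as they are independent of the sample, $s=\Omega(\frac m\eps+\frac{\sqrt m}{\eps^2})$ is necessary. If they are deterministic, as when they are shrunk by a safety margin, then $s=\Omega(\frac m{\eps^2})$ is necessary even for $k=2$. This determines the sample complexity of the method up to logarithmic factors. We do not prove these lower bounds for arbitrary learning algorithms.

Our starting point is the work of Carmon, Livni and Yehudayoff~\cite{CLY}. They proved that ERM for convex Lipschitz losses on the $d$-dimensional unit ball has excess risk $\eps$ after $\tilde O(\frac d\eps+\frac1{\eps^2})$ samples, although uniform convergence needs order $\frac d{\eps^2}$. They write each loss as an affine function plus a Bregman divergence. Only the affine part costs a factor $\frac1{\eps^2}$, and the divergence costs $\frac d\eps$ because it is non-negative. We prove bounds of a similar shape for gradients instead of function values.

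Several other ideas are borrowed. A random linear term in the objective, analyzed by shifting the noise, appears in online learning~\cite{KV} and in private ERM~\cite{CMS}. The analysis in~\cite{CMS} uses smoothness and strong convexity, and we have neither. The step from stability to a worst coordinate chosen after seeing the output comes from adaptive data analysis~\cite{DFHPRR,BNSSSU}, where the rate $\frac{\sqrt m}{\eps^2}$ also occurs. Supplies of order $\sqrt m$ occur in private packing as well~\cite{HZ}, where the allocation is averaged over a sequence of price vectors. One of our lower bounds builds the majority attack of~\cite{BH}, with a random threshold as in tracing attacks~\cite{DSSUV}, into a market.

\section{Formal Setup and Main Result}

A \emph{buyer} $z$ is a finite set of \emph{options} $(a,v)\in[0,1]^m\times\R$ that contains the null option $(0,0)$. The vector $a$ is a bundle and $v$ is its value. At prices $p\in\R^m_{\geq0}$, the utility of $z$ is
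\[
u_z(p)=\max_{(a,v)\in z}\big(v-\ip ap\big).
\]
Let $A_z(p)$ be the set of bundles of the maximizing options. We say that $z$ is \emph{decided} at $p$ if $A_z(p)$ consists of one bundle, which we denote by $a_z(p)$. Otherwise $z$ is \emph{marginal} at $p$.

A distribution on buyers is \emph{generic} if, for every fixed $p$, a random buyer is almost surely decided at $p$. Some such assumption is needed for prices alone to coordinate buyers. This one is implied by the assumption in~\cite{TW}, and it holds after an arbitrarily small independent continuous perturbation of the values of the non-null options.

A \emph{market} consists of generic distributions $\D_1,\ldots,\D_n$ and positive supplies $B_1,\ldots,B_m$. Its expected demand at prices $p$ is
\[
Q(p)=\sum_{i=1}^n q_i(p),\qquad\text{where}\quad q_i(p)=\E_{z\sim\D_i}[a_z(p)].
\]
The prices $p$ are \emph{$\beta$-clearing} if for every resource $j$,
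\[
Q_j(p)\leq(1+\beta)B_j,\qquad\text{and}\qquad p_j>0\ \Longrightarrow\ Q_j(p)\geq(1-\beta)B_j .
\]
If $\beta\geq0$ is the least such number, the \emph{clearing error} is $\err(p)=\min\{\beta,1\}$.

Let $\Omega=(0,\infty)^m$. For a list of buyers $S$ and a vector $y$, define
\[
F_{S,y}(p)=\ip yp+\sum_{z\in S}u_z(p).
\]
The learner observes $S=(z_1,\ldots,z_n)$, where $z_i\sim\D_i$ are independent. A \emph{supply rule} draws $y\in\Omega$ from a distribution that depends only on the supplies and the target accuracy, independently of $S$. It then outputs a minimizer $\hat p$ of $F_{S,y}$ over $\R^m_{\geq0}$.

\begin{theorem}\label{thm:main}
Let $0<\eps<1$ and $\alpha=\frac{\eps}{4\sqrt{2\ln(4m)}}$. Let $y_j=(1+\alpha g_j)B_j$, where the $g_j$ are independent standard Gaussians, each conditioned on $g_j>-1/\alpha$. For every market with
\[
\min_jB_j\ \geq\ s_0=\frac{48m}{\eps}+\frac{1700\sqrt{m\ln(4m)}}{\eps^2},
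\]
we have $\E[\err(\hat p)]\leq\eps$.
\end{theorem}

The theorem uses one sample of every buyer, and the general case reduces to it. Indeed, $N$ independent copies of every buyer form a market with supplies $NB_j$ and the same clearing error. So, for arbitrary supplies, $N=\lceil s_0/\min_jB_j\rceil$ samples of every buyer suffice.

Clearing prices give near-optimal welfare. Let $\opt$ be the largest expected total value of an allocation that respects the supplies in expectation. It is at least the expected offline optimum. When prices are \emph{posted}, buyers arrive in an arbitrary order, and each takes a favorite option among those that still fit. The following is proved in Appendix~\ref{sec:app}.

\begin{corollary}\label{cor:welfare}
Let $0<\eps\leq\frac1{10}$ and suppose that $\min_jB_j\geq\frac{3\ln(m/\eps)}{\eps^2}$. From
\[
O\Big(\Big(1+\frac{s_0}{\min_jB_j}\Big)\ln\frac1\eps\Big)=\tilde O(\eps m+\sqrt m)
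\]
samples of every buyer, one can compute a price vector that, when posted, has expected welfare at least $(1-6\eps)\opt$.
\end{corollary}

\subsection{Small bundles}
In many markets a bundle involves few resources. In matching markets and in AdWords, for example, every bundle satisfies $\|a\|_1\leq1$.

\begin{theorem}\label{thm:sparse}
Let $0<\eps<1$ and $\alpha=\frac{\eps}{4\ln(6m)}$. Let $y_j=(1+\alpha g_j)B_j$, where the $g_j$ are independent with density proportional to $e^{-|x|}$ on $(-1/\alpha,\infty)$. For every market in which all bundles satisfy $\|a\|_1\leq k$ and
\[
\min_jB_j\ \geq\ \frac{16m}{\eps}+\frac{192k\ln(6m)}{\eps^2},
\]
we have $\E[\err(\hat p)]\leq\eps$.
\end{theorem}

\subsection{Optimality}
A supply rule is \emph{$\eps$-accurate} on a family of markets if $\E[\err(\hat p)]\leq\eps$ on each of them. It is \emph{deterministic} if $y$ is a constant.

\begin{theorem}\label{thm:lower}
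There is an absolute constant $c_0>0$ so that the following holds. Let $m\geq2$, $s\geq16$ and $0<\eps\leq\frac1{200}$. Consider the markets in which all $m$ supplies equal $s$ and every buyer has at most three options.
\begin{enumerate}
\item If a supply rule is $\eps$-accurate on all these markets, then $s\geq c_0(\frac m\eps+\frac{\sqrt m}{\eps^2})$.
\item If it is $\eps$-accurate on those whose bundles satisfy $\|a\|_1\leq2$, then $s\geq c_0(\frac m\eps+\frac1{\eps^2})$.
\item If the rule in (2) is deterministic, then $s\geq c_0\frac m{\eps^2}$.
\end{enumerate}
\end{theorem}

\section{On the proof}

Inside the sample, the prices $\hat p$ balance demand with $y$, up to the consumption of at most $m$ marginal buyers. The task is to show that the sampled buyers respond to $\hat p$ as fresh buyers would. For this we show that one buyer has little influence on the distribution of $\hat p$.

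Suppose that $p$ is optimal without the buyer $z$, and that $z$ demands the bundle $a$ at $p$. As in~\cite{CLY}, split $u_z$ into its tangent at $p$ and a Bregman divergence. The tangent has slope $-a$, so it is cancelled by changing the supply from $y$ to $y+a$. The divergence is non-negative and vanishes at $p$, so it cannot move the minimizer. Hence the sample with $z$ and supply $y+a$ has exactly the same prices as the sample without $z$ and supply $y$. If $\varphi$ is the density of $y$, the influence of $z$ is therefore measured by the ratio
\[
R=\frac{\varphi(y+a)}{\varphi(y)}.
\]
For small bundles and Laplace noise, $R$ is always close to one, and Theorem~\ref{thm:sparse} follows.

For Gaussian noise of scale $\sigma$ and a \emph{fixed} bundle, $|R-1|$ is of order at most $\sqrt m/\sigma$. The difficulty is that $a$ is not fixed. It depends on $p$, and through $p$ on the noise. A buyer with a rich menu can pick a bundle that is aligned with the noise. Then $|\ln R|$ can be of order $m/\sigma$, which leads back to the rate $m/\eps^2$.

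Non-negativity is now used a second time. The same argument applies to $t$ copies of $z$, and gives
\[
\E\Big[\frac{\varphi(y+ta)}{\varphi(y)}\Big]\leq1\qquad\text{for all }t>0 .
\]
So $R$ is rarely much larger than one. On the other hand, $1-\E[R]$ is exactly the probability that $z$ is marginal, and these probabilities sum to at most $m$ over the whole sample. A variable whose mean is almost one, and that is rarely much larger than one, is also rarely much smaller. Claim~\ref{clm:ratio} makes this quantitative. The total cost of alignment is $O(m)$ units of demand, which accounts for the term $m/\eps$.

\section{Preliminaries}

\subsection{First-order optimality}
On $\R^m_{\geq0}$ we have $0\leq u_z(p)\leq u_z(0)$. So $F_{S,y}$ has a minimizer when $y\in\Omega$, and it is unbounded below when $y$ has a negative coordinate. The minimum value is a concave function of $y\in\Omega$, and every minimizer is a supergradient of it. A concave function is differentiable almost everywhere~\cite[Theorem 25.5]{Roc}. Hence for almost every $y\in\Omega$ the minimizer is unique, and we denote it by $p_S(y)$.

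The next statement is the form that the first-order condition of~\cite{CLY} takes in our setting.

\begin{prop}\label{prop:foc}
If $\hat p$ minimizes $F_{S,y}$ over $\R^m_{\geq0}$, then there are $x_i\in\operatorname{conv}A_{z_i}(\hat p)$ so that for every $j$ we have $\sum_ix_{ij}\leq y_j$, with equality if $\hat p_j>0$.
\end{prop}

\begin{proof}
The subdifferential of $u_z$ at $p$ is $-\operatorname{conv}A_z(p)$. By the subgradient sum rule and first-order optimality~\cite[Theorems 23.8 and 27.4]{Roc}, there are such $x_i$ with $\ip{y-\sum_ix_i}{p-\hat p}\geq0$ for all $p\geq0$. Now vary one coordinate of $p$ at a time.
\end{proof}

We call $(x_1,\ldots,x_n)$ the \emph{sample allocation}.

\subsection{The Bregman divergence}
Suppose that $z$ is decided at $p$, and let $a=a_z(p)$. The Bregman divergence of $u_z$ at $p$ is
\[
D_z(p',p)=u_z(p')-u_z(p)+\ip a{p'-p}.
\]
It is non-negative by convexity. It vanishes for all $p'$ near $p$, because the finitely many options with other bundles are strictly worse at $p$. For all $S$, $y$ and $t$,
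\begin{equation}\label{eq:split}
F_{S,y+ta}(p')+t\,u_z(p')=F_{S,y}(p')+t\,D_z(p',p)+C,
\end{equation}
where $C$ does not depend on $p'$.

\subsection{Marginal buyers}
The following general position property, in the spirit of~\cite{DH,AWY}, is a consequence of genericity.

\begin{lemma}\label{lem:marginal}
Almost surely, at every $p\in\R^m_{\geq0}$ at most $m$ of the buyers $z_1,\ldots,z_n$ are marginal.
\end{lemma}

\begin{proof}
The prices at which a buyer is marginal form a finite union of polyhedra. Fix a non-empty polyhedron $P\subseteq\R^m_{\geq0}$ and a countable dense subset of it. A generic buyer is almost surely decided at all points of this subset. So the points of $P$ at which the buyer is marginal form a finite union of polyhedra of dimension less than $\dim P$, where the empty set has dimension $-1$. Exposing any $m+1$ of the buyers one at a time, we see that almost surely there is no point at which all of them are marginal.
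\end{proof}

\section{General bundles}\label{sec:general}

Here we prove Theorem~\ref{thm:main}. Let $s=\min_jB_j$. Multiply the $j$th coordinate of all bundles and supplies by $s/B_j\leq1$, and divide the $j$th price by the same number. This preserves the rule and the clearing error, and bundles only shrink. So we may assume that all supplies equal $s$.

The first two claims hold whenever $y$ has a positive density $\varphi$ on $\Omega$. Let $S^i$ be the sample without $z_i$, and let $p^i=p_{S^i}(y)$. Since $p^i$ is independent of $z_i$, the buyer $z_i$ is almost surely decided at $p^i$. Define
\[
a_i=a_{z_i}(p^i),\qquad R_i(t)=\frac{\varphi(y+ta_i)}{\varphi(y)},\qquad R_i=R_i(1).
\]
Let $I_i$ be the indicator that $z_i$ is decided at $\hat p$, and let $\mu_i=1-\E[I_i]$. By Lemma~\ref{lem:marginal},
\begin{equation}\label{eq:mu}
\sum_i\mu_i\leq m .
\end{equation}

\begin{claim}\label{clm:shift}
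For every $t>0$ we have $\E[R_i(t)]\leq1$. In addition, for every bounded measurable $h$,
\begin{equation}\label{eq:transfer}
\E[h(\hat p,z_i)\,I_i]=\E[h(p^i,z_i)\,R_i].
\end{equation}
In particular, $\E[R_i]=1-\mu_i$.
\end{claim}

\begin{proof}
Condition on $S$. Let $U$ be the set of $y\in\Omega$ for which $F_{S^i,y}$ has a unique minimizer $p(y)$ and $z_i$ is decided at $p(y)$. By Fubini's theorem, for almost every $S$ the set $\Omega\setminus U$ is null. For $y\in U$, write $a(y)=a_{z_i}(p(y))$ and
\[
\Psi_t(y)=y+ta(y)\in\Omega .
\]
By~\eqref{eq:split} and the non-negativity of the divergence, $p(y)$ is the unique minimizer of $F_{S^i,\Psi_t(y)}+t\,u_{z_i}$. So $\Psi_t(y)$ determines $p(y)$, hence $a(y)$, hence $y$. That is, $\Psi_t$ is injective. Since $a(y)$ takes finitely many values, $\Psi_t$ is a translation on each of finitely many pieces of $U$, and so it preserves Lebesgue measure. Therefore
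\[
\E[R_i(t)\mid S]=\int_U\varphi(\Psi_t(y))\,dy=\int_{\Psi_t(U)}\varphi(y')\,dy'\leq1 .
\]

Now take $t=1$. We have just seen that $p_S(\Psi_1(y))=p(y)$. So $\Psi_1(U)$ is contained in the set $U'$ of $y'\in\Omega$ for which $F_{S,y'}$ has a unique minimizer and $z_i$ is decided at it.

Conversely, let $y'\in U'$, with minimizer $p$ and $a=a_{z_i}(p)$. The divergence vanishes near $p$, so by~\eqref{eq:split} the functions $F_{S^i,y'-a}$ and $F_{S,y'}$ differ by a constant near $p$. By convexity, $p$ is the unique minimizer of $F_{S^i,y'-a}$. In particular $y'-a\geq0$. Unless $y'$ lies on one of finitely many hyperplanes, we get $y'-a\in U$ and $\Psi_1(y'-a)=y'$. So $U'\setminus\Psi_1(U)$ is null, and
\[
\int_{U'}h(p_S(y'),z_i)\,\varphi(y')\,dy'=\int_Uh(p(y),z_i)\,\varphi(y+a(y))\,dy .
\]
Averaging over $S$ gives~\eqref{eq:transfer}.
\end{proof}

Let $X=\sum_{i:I_i=1}a_{z_i}(\hat p)$ be the demand of the decided buyers. By Proposition~\ref{prop:foc} and Lemma~\ref{lem:marginal}, for every $j$,
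\begin{equation}\label{eq:X}
X_j\leq y_j,\qquad\text{and}\qquad \hat p_j>0\ \Longrightarrow\ X_j\geq y_j-m .
\end{equation}
The next claim bounds the clearing error by a weighted sum of the deviations $|R_i-1|$. We write $\one$ for the all-ones vector.

\begin{claim}\label{clm:reduce}
Suppose that $\E\|y-s\one\|_\infty\leq\gamma s$ with $\gamma\leq1$. Then there are random variables $w_i\in[0,\frac1s]$ so that $\sum_i\E[w_iR_i]\leq3$ and
\[
\E[\err(\hat p)]\leq2\gamma+\frac{4m}{s}+2\sum_i\E\big[w_i|R_i-1|\big].
\]
\end{claim}

\begin{proof}
We attach to every $p$ a vector $\lambda(p)$ that tests its worst constraint. Let $\beta$ be the least non-negative number for which $p$ is $\beta$-clearing, and let $e_1,\ldots,e_m$ be the standard basis. If $\beta=0$, set $\lambda(p)=0$. Otherwise, take the first $j$ for which one of the following holds.
\begin{itemize}
\item $Q_j(p)=(1+\beta)s$. In this case set $\lambda(p)=e_j/Q_j(p)$.
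\item $p_j>0$ and $Q_j(p)=(1-\beta)s$. In this case set $\lambda(p)=-e_j/s$.
\end{itemize}
The function $\lambda$ depends only on the market, and not on $S$ or $y$.

Take $p=\hat p$ and apply~\eqref{eq:X}. In the first case,
\[
\ip{\lambda(\hat p)}{Q(\hat p)-X}\geq\frac{\beta}{1+\beta}-\frac{|y_j-s|}{s}.
\]
In the second case,
\[
\ip{\lambda(\hat p)}{Q(\hat p)-X}\geq\beta-\frac{|y_j-s|+m}{s}.
\]
Since $\frac\beta{1+\beta}\geq\frac12\min\{\beta,1\}$, we get
\begin{equation}\label{eq:test}
\tfrac12\,\E[\err(\hat p)]\leq\gamma+\frac ms+\E\ip{\lambda(\hat p)}{Q(\hat p)-X}.
\end{equation}

Let $h_i(p,z)=\ip{\lambda(p)}{q_i(p)-a_z(p)}$ if $z$ is decided at $p$, and let $h_i(p,z)=0$ otherwise. Set $w_i=|h_i(p^i,z_i)|$, which is at most $\frac1s$. Because $z_i$ is independent of $p^i$, we have $\E[h_i(p^i,z_i)]=0$. A marginal buyer contributes $\ip{\lambda(\hat p)}{q_i(\hat p)}\leq\frac1s$ to the inner product in~\eqref{eq:test}. So, by~\eqref{eq:mu} and~\eqref{eq:transfer},
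\begin{align*}
\E\ip{\lambda(\hat p)}{Q(\hat p)-X}
&\leq\frac ms+\sum_i\E[h_i(\hat p,z_i)\,I_i]\\
&=\frac ms+\sum_i\E[h_i(p^i,z_i)(R_i-1)]\\
&\leq\frac ms+\sum_i\E\big[w_i|R_i-1|\big].
\end{align*}
Together with~\eqref{eq:test}, this is the stated bound on the error.

Finally, if $\lambda(\hat p)\neq0$ and $j$ is the tested resource, then
\[
\sum_i|h_i(\hat p,z_i)|\,I_i\leq\frac{Q_j(\hat p)+X_j}{\max\{Q_j(\hat p),s\}}\leq1+\frac{\|y\|_\infty}{s}.
\]
Taking expectations and applying~\eqref{eq:transfer} to $|h_i|$ gives $\sum_i\E[w_iR_i]\leq2+\gamma\leq3$.
\end{proof}

The last claim controls the alignment of bundles with Gaussian noise.

\begin{claim}\label{clm:ratio}
Suppose that $\varphi(y)$ is proportional to $\exp(-\frac{\|y-s\one\|_2^2}{2\sigma^2})$ on $\Omega$. Let $t\geq4$ be an integer with $\sigma\geq2t\sqrt m$. Then
\[
\E\Big[|R_i-1|\cdot1_{\{|R_i-1|\geq2/t\}}\Big]\leq4\mu_i+\frac{12t}{\sigma^2}\,\E\big[\|a_i\|_2^2R_i\big].
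\]
\end{claim}

\begin{proof}
Let $\nu=\|a_i\|_2^2/\sigma^2$ and $\kappa=t(t-1)\nu/2$. Since $\|a_i\|_2^2\leq m$, we have $\kappa\leq\frac18$. The form of $\varphi$ gives
\[
R_i(t)=\exp\Big(-\frac{t\ip{y-s\one}{a_i}}{\sigma^2}-\frac{t^2\nu}{2}\Big)=e^{-\kappa}R_i^{\,t}.
\]
Write $x=t(R_i-1)$ and $G=R_i^{\,t}-1-x$. By convexity, $G\geq0$. If $x\leq-2$, then $G\geq|x|-1\geq|x|/2$. If $x\geq2$, then the binomial theorem gives $G\geq\binom t2\frac{x^2}{t^2}\geq x/2$. Consider
\[
\Lambda=R_i(t)-1-x=e^{-\kappa}G-(1-e^{-\kappa})(1+x)\geq(1-\kappa)G-\kappa(1+|x|).
\]
When $|x|\geq2$,
\[
\Lambda\geq\frac78\cdot\frac{|x|}2-\frac18\cdot\frac{3|x|}2=\frac{|x|}4 .
\]
When $|x|<2$, we have $R_i\geq\frac12$, and so $\Lambda\geq-3\kappa\geq-3t^2\nu R_i$. In both cases,
\[
\frac t4\,|R_i-1|\cdot1_{\{|R_i-1|\geq2/t\}}\leq\Lambda+3t^2\nu R_i .
\]
By Claim~\ref{clm:shift},
\[
\E[\Lambda]=\E[R_i(t)]-1+t\mu_i\leq t\mu_i .
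\]
Take expectations in the previous inequality and divide by $t/4$.
\end{proof}

\subsection{Putting it together}
The rule of Theorem~\ref{thm:main} has the density of Claim~\ref{clm:ratio} with $\sigma=\alpha s$. Each $g_j$ is conditioned on an event of probability at least $\frac12$, so $\E[e^{\theta|g_j|}]\leq4e^{\theta^2/2}$ for all $\theta>0$. By Jensen's inequality,
\[
\E\|g\|_\infty\leq\min_{\theta>0}\Big(\frac{\ln(4m)}\theta+\frac\theta2\Big)=\sqrt{2\ln(4m)} .
\]
So Claim~\ref{clm:reduce} applies with $\gamma=\eps/4$.

Let $t=\lceil144/\eps\rceil\leq145/\eps$. Because $s\geq s_0$,
\[
\sigma\geq\frac{1700\sqrt m}{4\sqrt2\,\eps}\geq2t\sqrt m .
\]
Bundles lie in $[0,1]^m$, so $\|a\|_2^2\leq\|a\|_1$. By~\eqref{eq:transfer} and~\eqref{eq:X},
\[
\sum_i\E\big[\|a_i\|_2^2R_i\big]\leq\E\|X\|_1\leq\E\|y\|_1\leq2ms .
\]
If $|R_i-1|<\frac2t$, then $R_i\geq\frac12$ and so $|R_i-1|\leq\frac4tR_i$. On the complementary event we use $w_i\leq\frac1s$ and Claim~\ref{clm:ratio}. With~\eqref{eq:mu}, this gives
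\begin{align*}
\sum_i\E\big[w_i|R_i-1|\big]
&\leq\frac4t\sum_i\E[w_iR_i]+\frac1s\Big(4m+\frac{12t}{\sigma^2}\cdot2ms\Big)\\
&\leq\frac{12}t+\frac{4m}s+\frac6t .
\end{align*}
By Claim~\ref{clm:reduce},
\[
\E[\err(\hat p)]\leq\frac\eps2+\frac{12m}s+\frac{36}t\leq\frac\eps2+\frac\eps4+\frac\eps4=\eps .
\]
Theorem~\ref{thm:main} is proved.

\section{Small bundles}

We turn to Theorem~\ref{thm:sparse}. Normalize all supplies to $s$ as in Section~\ref{sec:general}, which preserves the bound $\|a\|_1\leq k$. The density $\varphi(y)$ is proportional to $\exp(-\|y-s\one\|_1/\sigma)$ on $\Omega$, where $\sigma=\alpha s\geq48k/\eps$.

Since $\Pr[|g_j|>x]\leq2e^{-x}$, we have $\E\|g\|_\infty\leq\ln(2m)+1\leq\ln(6m)$. So Claim~\ref{clm:reduce} applies with $\gamma=\eps/4$. By the triangle inequality, $|\ln R_i|\leq k/\sigma\leq1$, and therefore
\[
|R_i-1|\leq(e^{k/\sigma}-1)R_i\leq\frac{2k}\sigma R_i .
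\]
We conclude that
\[
\E[\err(\hat p)]\leq\frac\eps2+\frac{4m}s+\frac{12k}\sigma\leq\eps .
\]

\section{The lower bounds}

It remains to prove Theorem~\ref{thm:lower}. Fix an $\eps$-accurate supply rule. All supplies equal $s$, so $y$ has the same distribution in all the markets below.

A \emph{crowd} of mass $c$ on resource $j$, with values in an interval $J$, consists of $M$ buyers. Each has one non-null option $(\frac cMe_j,\frac cMv)$, where $v$ is uniform in $J$. Our markets depend on $M$ and on a small parameter $\eta>0$. We write $o(1)$ for a quantity that tends to zero in probability as $M\to\infty$ and $\eta\to0$, with all other parameters fixed. By the Glivenko--Cantelli theorem, the consumption of a crowd in the sample allocation differs from its expected demand at $\hat p$ by $o(1)$.

We first show that an accurate rule cannot move the supplies far.

\begin{claim}\label{clm:good}
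The event $\cG=\{\|y-s\one\|_\infty\leq2\eps s\}$ has probability at least $\frac12$.
\end{claim}

\begin{proof}
Put on every resource a crowd of mass $3s$ with values in $[1,2]$. By Proposition~\ref{prop:foc}, the crowd on $j$ consumes $\min\{y_j,3s\}$, and $\hat p_j>0$ if $y_j<3s$. So
\[
\err(\hat p)=\min\{1,\|y-s\one\|_\infty/s\}+o(1).
\]
The minimum therefore has expectation at most $\eps$, and Markov's inequality applies.
\end{proof}

In the remaining markets, resource $m$ is the \emph{target}. It carries a crowd of mass $3s$ with values in $[\eta^2,2\eta^2]$. Let $H$ be the amount of the target that the buyers outside this crowd receive in the sample allocation. Let $\bar H$ be their expected demand for the target at $\hat p$.

\begin{claim}\label{clm:target}
If $\cG$ holds and $H\leq s/2$, then $\eta^2\leq\hat p_m\leq2\eta^2$. Suppose that, given $\cG$, we have $H\leq s/2$ with probability tending to one, and $\bar H-H=\Delta+o(1)$, where $|\Delta|\leq s/2$ and $\Delta$ does not depend on $M$ or $\eta$. Then
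\[
\E\big[\,|\Delta|\ \big|\ \cG\big]\leq4\eps s .
\]
\end{claim}

\begin{proof}
If $\hat p_m<\eta^2$, the crowd consumes $3s>y_m$. If $\hat p_m>2\eta^2$, the total consumption is $H<y_m$ although the price is positive. Both contradict Proposition~\ref{prop:foc}. So the crowd consumes $y_m-H$, and $Q_m(\hat p)=y_m+\Delta+o(1)$. Since $\hat p_m>0$, on $\cG$ we have $\err(\hat p)\geq|\Delta|/s-2\eps-o(1)$. By Claim~\ref{clm:good}, $\E[\err(\hat p)\mid\cG]\leq2\eps$.
\end{proof}

\subsection{The cost of marginal buyers}
In the first construction, a buyer wants the target only when the price of another resource is very close to that buyer's value.

\begin{claim}\label{clm:linear}
$s\geq\frac{m-1}{8\eps}$.
\end{claim}

\begin{proof}
Let $r=\min\{m-1,\lfloor s/2\rfloor\}$, and fix $c_1,\ldots,c_r\in(0,1]$. For every $l\leq r$, add one buyer who wants $c_l$ units of resource $l$, at a value per unit that is uniform in $[10,11]$. Add also $\lceil2s\rceil$ buyers with the three options
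\[
(0,0),\qquad\big(\tfrac12e_l+e_m,\ \tfrac v2+\eta\big),\qquad(e_l,\ v),
\]
where $v$ is uniform in $[1,2]$. These distributions are generic.

The middle option can be optimal only when $|p_l-v|\leq2\eta$, so $\bar H=o(1)$. With probability tending to one, the sampled values $v$ on each resource are more than $4\eta$ apart. Assume this and $\cG$. Call a three-option buyer \emph{close} if $|\hat p_l-v|\leq2\eta$. Each resource has at most one close buyer. Its other three-option buyers take zero or one unit of it, and none of the target. So $H\leq r\leq s/2$, and Claim~\ref{clm:target} gives $\hat p_m<\eta$. Consequently the first and third options are never both optimal.

By Proposition~\ref{prop:foc}, $\frac12\leq\hat p_l\leq3$: at a lower price the consumption would be at least $2s$, and at a higher price at most one. So the three-option buyers receive exactly $y_l-c_l$ units of resource $l$. Any fractional part goes to the close buyer, who mixes the middle option with just one of the other two. It follows that
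\[
H=\sum_{l=1}^r2\operatorname{dist}(y_l-c_l,\mathbb Z).
\]
For every $y$, the right-hand side has mean $r/2$ when the $c_l$ are uniform in $(0,1]$. Fix the $c_l$ so that its expectation given $\cG$ is at least $r/2$. Claim~\ref{clm:target} yields $r\leq8\eps s<\lfloor s/2\rfloor$. Hence $r=m-1$, and the claim follows.
\end{proof}

\subsection{The cost of overfitting}
In the second construction, the prices reveal the fluctuations of the sample, and buyers react to them.

Let $K$ and $r$ be positive integers, with $r$ odd and $Kr\leq m-1$. By Claim~\ref{clm:linear}, $s\geq8K$, so there is an odd integer $T\in[\frac s{4K},\frac s{2K}]$. The market has $K$ blocks, each with its own $r$ non-target resources. We describe one block, whose resources we number $1,\ldots,r$.

Resource $l$ carries a crowd of mass $c_l>0$ with values in $[1,1+\eta]$. In addition, the block has $T$ \emph{readers}. A reader draws a uniform $b\in\{0,1\}^r$ and independent uniform $\xi,\xi'\in[0,\eta^2]$. Besides the null option, the reader has the two options
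\begin{align*}
&\Big(e_m+\sum_l\big(\tfrac{b_l}2+\eta b_l\big)e_l,\ \ 10r+\frac\eta2\sum_l(2b_l-1)+\xi\Big),\\
&\Big(\sum_l\big(\tfrac{b_l}2+\eta(1-b_l)\big)e_l,\ \ 10r+\xi'\Big).
\end{align*}
The variables $\xi,\xi'$ make this distribution generic. If $r=1$, all bundles satisfy $\|a\|_1\leq2$. We always have $H\leq KT\leq s/2$.

Let $b^1,\ldots,b^T$ be the vectors of the sampled readers, and let $\pi_l\in\{0,1\}$ indicate whether
\begin{equation}\label{eq:pi}
c_l+\frac12\sum_{i=1}^Tb^i_l>y_l .
\end{equation}
We shall choose $c_l$ so that the two sides are almost surely different.

Assume $\cG$. The readers use less than $y_l$ units of resource $l$, so $\hat p_l\leq1+\eta$, and no reader takes the null option. If $\pi_l=1$, the crowd cannot be fully served, and so $\hat p_l\geq1$. If the left side of~\eqref{eq:pi} is below $y_l-\eta T$, the resource is not exhausted, and so $\hat p_l=0$. Hence, with probability tending to one, $|\hat p_l-\pi_l|\leq\eta$ for all $l$. Also $\hat p_m\leq2\eta^2$. At such prices, the utility of a reader's first option minus that of the second is
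\[
-\frac\eta2\sum_l(2b_l-1)(2\pi_l-1)+O(r\eta^2).
\]
The sum is an odd integer. So, for small $\eta$, a reader takes the target exactly when $b$ agrees with $\pi$ in fewer than half of the coordinates. A fresh reader does so with probability $\frac12$. Claim~\ref{clm:target} therefore applies with
\[
\Delta=\#\{\text{sampled readers who agree with the $\pi$ of their block in most coordinates}\}-\frac{KT}2 .
\]

We choose the masses $c_l$ at random. Let $Z$ be a binomial variable with parameters $T-1$ and $\frac12$, independent of them.

\begin{claim}\label{clm:pivot}
Suppose that the $c_l$ are independent of each other, of $y$ and of the readers, and that the two sides of~\eqref{eq:pi} are almost surely different. Suppose also that for every fixed $y$ satisfying $\cG$ and every $l$,
\[
\Pr\big[Z\leq2(y_l-c_l)<Z+1\big]\geq\rho .
\]
Then $\rho\sqrt r\leq128\eps$.
\end{claim}

\begin{proof}
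Fix such a $y$ and a sampled reader $i$. The displayed probability is the probability that flipping $b^i_l$ flips $\pi_l$. So the $r$ events $\{b^i_l=\pi_l\}$ are independent, and each has probability at least $\frac{1+\rho}2$.

The probability that most of $r$ independent coins of bias $\frac{1+x}2$ land heads has derivative in $x$ equal to
\[
\frac r2\binom{r-1}{(r-1)/2}2^{-(r-1)}(1-x^2)^{(r-1)/2}.
\]
For $0\leq x\leq1/\sqrt r$, this is at least $\frac r2\cdot\frac1{2\sqrt r}\cdot\frac12=\frac{\sqrt r}8$. By monotonicity, the reader agrees with $\pi$ in most coordinates with probability at least $\frac12+\frac18\min\{1,\rho\sqrt r\}$.

Claim~\ref{clm:target} holds for almost every choice of the masses. Averaging over them,
\[
4\eps s\geq\E[\Delta\mid\cG]\geq\frac{KT}8\min\{1,\rho\sqrt r\}\geq\frac s{32}\min\{1,\rho\sqrt r\}.
\]
Since $128\eps<1$, the claim follows.
\end{proof}

\subsection{Putting it together}
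Suppose first that the rule is deterministic. Then $\cG$ holds surely, by Claim~\ref{clm:good}. Take $r=1$, $K=m-1$ and $c_l=y_l-T/4$. The two sides of~\eqref{eq:pi} differ because $T$ is odd. Claim~\ref{clm:pivot} applies with
\[
\rho=\Pr\big[Z=\tfrac{T-1}2\big]\geq\frac1{2\sqrt T}.
\]
Hence $s\geq2KT\geq\frac{2(m-1)}{(256\eps)^2}$, which is part (3) of Theorem~\ref{thm:lower}.

For a general rule, take $K=1$ and $W=2\eps s+\sqrt T$. Let $c_l$ be uniform in
\[
J=\big[s-\tfrac T4-W,\ s-\tfrac T4+W\big].
\]
This interval lies in $(0,\infty)$ because $T\leq s/2$ and $s\geq16$. Given $Z$, the event in Claim~\ref{clm:pivot} says that $c_l$ lies in an interval of length $\frac12$ centered at $y_l-\frac T4-\frac12(Z-\frac{T-1}2)$. On $\cG$, this interval is contained in $J$ whenever $|Z-\frac{T-1}2|\leq\sqrt T$. By Chebyshev's inequality, the latter has probability at least $\frac34$. So the event has probability at least $\frac34\cdot\frac1{4W}$, and we may take $\rho=\frac1{6W}$. Claim~\ref{clm:pivot} gives
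\[
2\eps s+\sqrt s\ \geq\ W\ \geq\ \frac{\sqrt r}{768\eps}.
\]
Whichever term on the left is larger, $s\geq\frac{\sqrt r}{(1536\eps)^2}$.

Combine this with Claim~\ref{clm:linear}. Taking for $r$ the largest odd integer below $m$ gives part (1). Taking $r=1$ gives part (2), since then every market we used has $\|a\|_1\leq2$. Theorem~\ref{thm:lower} is proved.

\appendix

\section{From clearing prices to welfare}\label{sec:app}

We deduce Corollary~\ref{cor:welfare} by two standard arguments. Both use Bernstein's inequality in the following form. If $V$ is a sum of independent $[0,1]$-valued variables with $\E[V]\leq L$, and $0<x\leq1$, then each of the events $V\geq\E[V]+xL$ and $V\leq\E[V]-xL$ has probability at most $e^{-x^2L/3}$.

\begin{claim}\label{clm:amplify}
For every market and all $0<\eps,\delta<1$, from $O((1+s_0/\min_jB_j)\ln\frac2\delta)$ samples of every buyer one can compute prices that are $\eps$-clearing with probability at least $1-\delta$.
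\end{claim}

\begin{proof}
Run the rule of Theorem~\ref{thm:main} with accuracy $\eps/8$ on $\ell=\lceil\log_2(2/\delta)\rceil$ independent batches of samples. By Markov's inequality, with probability at least $1-\delta/2$ one of the $\ell$ candidates is $\frac\eps4$-clearing.

Estimate the expected demand of every candidate from $N'$ fresh samples of every buyer, where $N'\min_jB_j\geq192\ln(4m\ell/\delta)/\eps^2$. This is within the stated number of samples. By Bernstein's inequality, with probability at least $1-\delta/2$ every estimate of $Q_j$ has error at most $\frac\eps8\max\{Q_j,B_j\}$. In that case an $\frac\eps4$-clearing candidate is $\frac\eps2$-clearing for the estimated demand. Every candidate with the latter property is $\eps$-clearing, and we output one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
Apply Claim~\ref{clm:amplify} with $\delta=\eps$ to the supplies $(1-3\eps)B_j$. With probability at least $1-\eps$, the resulting prices $p$ satisfy
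\[
Q_j(p)\leq(1-2\eps)B_j,\qquad\text{and}\qquad p_j>0\ \Longrightarrow\ Q_j(p)\geq(1-4\eps)B_j .
\]
Fix such a $p$, and let $z_1,\ldots,z_n$ be the arriving buyers. The favorite option of $z_i$ has value $v_i=u_{z_i}(p)+\ip{a_{z_i}(p)}p\geq0$. By weak duality,
\[
\sum_i\E[v_i]=\sum_i\E[u_{z_i}(p)]+\ip{Q(p)}p\geq(1-4\eps)\Big(\sum_i\E[u_{z_i}(p)]+\ip Bp\Big)\geq(1-4\eps)\opt .
\]

Let $E_i$ be the event that, for every $j$, the favorite bundles of the buyers other than $i$ use at most $B_j-1$ units of resource $j$ in total. On $E_i$, buyer $i$ and all earlier buyers get their favorite options, whatever the order. Since $\eps B_j\geq1$, Bernstein's inequality gives
\[
\Pr[\neg E_i]\leq\sum_je^{-\eps^2B_j/3}\leq\eps .
\]
The event $E_i$ is independent of $z_i$, and no buyer takes an option of negative value. So the expected welfare is at least $(1-\eps)^2(1-4\eps)\opt\geq(1-6\eps)\opt$.
\end{proof}

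\end{document}
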